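# Tight Bounds on Coefficient Decomposition for ROBDDs of Pseudo-Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The ROBDD of a Pseudo-Boolean constraint can be exponentially large. Abío et al. (2012) avoid this by splitting the coefficients into powers of two, which gives $O(n^2m)$ nodes for $n$ variables and $m$-bit coefficients. We ask whether some other way of splitting does better. We allow the constraint to be replaced by any equivalent one, its coefficients to be split into any number of real parts of either sign, and the parts to be ordered arbitrarily.

For all $m$ between an absolute constant and $n$, we prove that the worst-case size is still $\Theta(n^2m)$. In particular, some constraints need $\Omega(n^3)$ nodes however they are decomposed. In the same range, with at most $k\le m$ parts per variable on average, the worst-case size is $n^2k\,2^{\Theta(m/k)}$ up to constant factors. The hard constraints are obtained by a counting argument. For them we also show that encoding a single decomposition with positive parts cannot give generalized arc-consistency unless its ROBDD has $n^22^{\Omega(m)}$ nodes. By contrast, unrestricted decision diagrams need only $O(n(m+\log n)\log^3 n)$ nodes.

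## 1. Introduction

A Pseudo-Boolean (PB) constraint is an inequality $a_1x_1+\cdots+a_nx_n\le K$ with integer coefficients and 0/1 variables. A common way of passing one to a SAT solver is to build its Reduced Ordered Binary Decision Diagram (ROBDD) and write a few clauses for each node. For some constraints, however, the ROBDD is exponential under every variable ordering (Hosaka, Takenaga, & Yajima, 1994).

Abío, Nieuwenhuis, Oliveras, Rodríguez-Carbonell, and Mayer-Eichberger (2012) remove this obstacle by *coefficient decomposition*. They write each coefficient as a sum of powers of two and give each summand its own copy of the variable. If the coefficients have $m$ bits, the new constraint has an ROBDD with $O(n^2m)$ nodes. Powers of two are only one option among many.

**Example 1.** *The binary decomposition of $255x_1+254x_2+510x_3\le 600$ has 23 parts. With negative parts, six are enough, since the coefficients are $256-1$, $256-2$ and $512-2$. We can also pass to the equivalent constraint $x_1+x_2+2x_3\le 2$, which needs no splitting.*

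Such choices matter in practice. Encodings based on sorting networks search for a good mixed radix base for each constraint (Eén & Sörensson, 2006; Codish, Fekete, Fuhs, & Schneider-Kamp, 2011). There also seems to be room for an asymptotic gain, because the constraint is described by about $nm$ bits and the diagram has $n$ times as many nodes.

We therefore ask: *how small can the ROBDD be made by the best possible decomposition?* We have not found this question in the literature. The only lower bound we know that applies to an unlimited number of parts is $\Omega(n^2)$, for positive parts, which follows from a theorem of Markov (1962). We show that, for $m$ between an absolute constant and $n$, all the freedoms of Example 1 together gain only a constant factor in the worst case.

**Contributions and outline:**

- Section 3: A general notion of decomposition, and the statement of our main theorem. For $m$ between a constant and $n$, the worst-case size is $\Theta(n^2m)$. With at most $kn$ parts, $k\le m$, it is $n^2k\,2^{\Theta(m/k)}$ up to constant factors.
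- Section 4: The proof of the lower bounds. We give a large family of constraints, and show that a small ROBDD for any decomposition of a member would yield a short description of its coefficients.
- Section 5: For most members of this family, no single decomposition with positive parts and size $n^22^{o(m)}$ gives a generalized arc-consistent encoding. The known remedy, one diagram per variable, needs $\Theta(n^3m)$ nodes in the worst case if the diagrams are kept separate.
- Section 6: Decision diagrams of size $O(n(m+\log n)\log^3n)$ for all PB constraints. They show that the lower bounds do not extend to arbitrary diagrams.
- Section 7: A comparison with earlier work, and the origin of the tools we use.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. A PB constraint has *$m$-bit coefficients* if $|a_i|<2^m$ for all $i$. Two inequalities are *equivalent* if they have the same 0/1 solutions. The *positive form* of a constraint is obtained by complementing the variables with a negative coefficient and deleting those with coefficient zero.

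The *size* of an ROBDD is its number of nodes, and the variable tested at a node is its *selector*. We need two standard facts (see Wegener, 2000). First, for the ordering $[y_1,\dots,y_N]$, the nodes with selector $y_j$ correspond to the distinct subfunctions that arise from fixing $y_1,\dots,y_{j-1}$ and that depend on $y_j$. Second, fixing variables does not increase the size.

An *encoding* of a constraint $C$ is a CNF whose models, restricted to the variables of $C$, are exactly the solutions of $C$. It is *generalized arc-consistent* (GAC) if, whenever a partial assignment $A$ extends to a solution and $A\cup\{\ell\}$ does not, unit propagation derives $\bar\ell$ from $A$.

The *mass* of a real vector $d$ is
$$\mu(d)=\sum_i\min(|d_i|,1).$$
It satisfies $\mu(d\pm d')\le\mu(d)+\mu(d')$. Real numbers are *separated* if any two of them differ by more than 1. For a finite family $g$ of reals, $\operatorname{sums}(g)$ is the largest number of separated values among the subset sums of $g$.

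All constants hidden in asymptotic notation are absolute. We make no attempt to optimize them.

## 3. General Coefficient Decompositions

**Definition 2.** *A* decomposition *of a PB constraint $C$ is an inequality*
$$\tilde C:\quad c_1y_1+\cdots+c_Ny_N\le\tilde K$$
*with real $c_j$ and $\tilde K$, in which each $y_j$ is declared a* copy *of one variable of $C$. We require that replacing every copy by its variable gives an inequality equivalent to $C$. The $c_j$ are the* parts. *The* size *of the decomposition is the size of the ROBDD of $\tilde C$ for the ordering $[y_1,\dots,y_N]$.*

The numbering of the copies is free, so the definition includes the choice of an ordering. The parts of $x_i$ need not add up to $a_i$. Complementing a variable together with its copies changes neither the size nor the absolute values of the parts. Thus a decomposition of the positive form of $C$ gives a decomposition of $C$ of the same size, and lower bounds for $C$ carry over to its positive form.

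Consider all PB constraints with at most $n$ variables and $m$-bit coefficients. Let $D(n,m)$ be the least $s$ such that each of them has a decomposition of size at most $s$. Define $D(n,m,k)$ in the same way, allowing only decompositions with at most $kn$ parts.

The upper bounds come from running the construction of Abío et al. (2012) in a larger base.

**Proposition 3.** *For $1\le k\le m$ we have $D(n,m,k)=O(n^2k\,2^{m/k})$. In particular, $D(n,m)=O(n^2m)$.*

*Proof.* Take the positive form and write each coefficient with $k$ digits in base $b=2^{\lceil m/k\rceil}$. A digit $\delta$ in position $t$ gives the part $\delta b^t$. Order the parts by increasing position.

Consider a copy in position $t$. The earlier copies contribute a sum $\sigma$ with $0\le\sigma<nb^{t+1}$, and all remaining parts are multiples of $b^t$. The subfunction is therefore determined by $\lfloor (K-\sigma)/b^t\rfloor$, which takes at most $nb+1$ values. The size is at most $kn(nb+1)+2$. □

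**Theorem 4.** *There are constants $\gamma>0$ and $m_0$ such that, for all integers $m_0\le m\le n$ and $1\le k\le m$,*
$$D(n,m)=\Theta(n^2m),$$
$$D(n,m,k)=\Omega\big(n^2k\,2^{\gamma m/k}\big)\quad\text{and}\quad D(n,m,k)=O\big(n^2k\,2^{m/k}\big).$$

The lower bounds are proved in Section 4. We first draw some consequences.

**Corollary 5.**

1. *Some PB constraints with at most $n$ variables need size $\Omega(n^3)$ in every decomposition. Size $O(n^3\log n)$ suffices for all of them, whatever their coefficients.*
2. *For $m_0\le m\le n$, to guarantee size polynomial in $n$ it is necessary and sufficient to allow $\Theta(1+m/\log n)$ parts per variable on average. The constant in the lower bound depends on the polynomial.*
3. *Some PB constraints with at most $n$ variables have ROBDDs of size $2^{\Omega(n)}$ under every ordering.*

*Proof.* For the lower bound in 1, take $m=n$. For the upper bound, every PB constraint is equivalent to one with $O(n\log n)$-bit coefficients (Muroga, 1971), so Proposition 3 applies. For 2, polynomial size forces $m/k=O(\log n)$, while $k=\lceil m/\log n\rceil$ gives size $O(n^4)$. For 3, take $m=n$ and $k=1$. □

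## 4. A Lower Bound for All Decompositions

The idea is to follow the vector that records how much of each coefficient has been read so far. Our constraints have many small sets of coefficients that add up to zero, and the diagram has to remember the partial sums of these sets. This has two effects. Changing a constant fraction of the vector costs $\Omega(n^2)$ nodes. And if the change costs only $O(n^2)$ nodes, it can be approximately described by $O(n)$ bits and a few real parameters. Since the coefficients contain $\Omega(nm)$ bits, $\Omega(m)$ such changes are needed.

Until the end of Theorem 17, $n$ is a multiple of 64 and $m_1\le m\le n/16$, where $m_1$ is a sufficiently large constant. We put $M=2^m$ and $\varepsilon=2^{-34}$.

### 4.1 A Family of PB Constraints

We begin with a standard expander construction.

**Lemma 6.** *There are 16 partitions of $[n]$ into* blocks *of size 64 such that every set $S$ with $|S|\le\varepsilon n$ meets at least $14|S|$ blocks. Blocks of different partitions are counted separately.*

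*Proof.* Choose the partitions independently and uniformly. Fix $S$ of size $t\le \varepsilon n$ and place its elements one at a time in each partition, in $16t$ steps altogether. Whatever happened before, a step lands in an already occupied block with probability at most $63t/(n-t)\le128t/n$. If $S$ meets fewer than $14t$ blocks, at least $2t$ steps do so. Hence some set of size $t$ fails with probability at most
$$(en/t)^t\,2^{16t}\,(128t/n)^{2t}=(2^{30}et/n)^t\le4^{-t}.$$
The sum over $t\ge1$ is less than 1. □

Fix such partitions. They have $n/4$ blocks in total. For $d\in\mathbb R^n$, let $Hd$ be the vector of block sums, $(Hd)_B=\sum_{i\in B}d_i$. The next lemma adapts an argument of Berinde, Gilbert, Indyk, Karloff, and Strauss (2008) from the $\ell_1$ norm to mass.

**Lemma 7.** *If $d$ has at most $\varepsilon n$ nonzero coordinates, then $\mu(Hd)\ge12\,\mu(d)$.*

*Proof.* List the nonzero coordinates $i_1,i_2,\dots$ by nonincreasing $|d_i|$, and put $\varphi_r=\min(|d_{i_r}|,1)$. Let $e_r$ be the number of blocks that contain both $i_r$ and an earlier element of the list. Lemma 6 gives $e_1+\cdots+e_r\le2r$ for all $r$. Since the $\varphi_r$ are nonincreasing, summation by parts gives $\sum e_r\varphi_r\le2\sum\varphi_r$.

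A block containing listed elements contributes to $\mu(Hd)$ at least the $\varphi$ of its first listed element minus the $\varphi$ of all the others. Therefore $\mu(Hd)\ge\sum_r(16-2e_r)\varphi_r\ge12\,\mu(d)$. □

**Definition 8.** *Let $\mathcal A$ be the set of vectors $a\in\mathbb Z^n$ with $Ha=0$ and $|a_i|\le M$ for all $i$. For $a\in\mathcal A$, define*
$$C_a:\quad a_1x_1+\cdots+a_nx_n+\rho(u)+\rho(v)+z\le0,$$
*where $z$ is a variable, $u$ and $v$ are tuples of $m+2$ variables, and*
$$\rho(u)=u_0+2u_1+\cdots+2^mu_m-2^{m+1}u_{m+1}.$$

The form $\rho$ takes each integer value in $[-2M,2M-1]$ exactly once.

The family is large. The map $H$ takes at most $(64M)^{n/4}$ values on $[M]^n$, so one value has at least $M^n/(64M)^{n/4}$ preimages. Subtracting one of these preimages from all of them gives distinct elements of $\mathcal A$. Since $M\ge64$,
$$|\mathcal A|\ge M^{n/2}.\tag{1}$$

In Subsections 4.2 to 4.5 we consider an arbitrary decomposition $\tilde C$ of some $C_a$, and denote its size by $s$. The *value* of an assignment $Y$ to the copies is $\operatorname{val}(Y)=\sum_jc_jy_j-\tilde K$. Thus $Y$ is a solution if and only if $\operatorname{val}(Y)\le0$. Every assignment to the variables of $C_a$ *induces* one to the copies.

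The all-zero assignment satisfies $C_a$, and changing $z$ to 1 falsifies it. Hence the parts of $z$ have a positive sum. **We scale $\tilde C$ so that this sum is 1.** Then $0\le\tilde K<1$.

Call an assignment to the variables of $C_a$ *tight* if $z=0$ and the left-hand side is 0. A tight assignment is a solution, and it ceases to be one when $z$ is set to 1. Therefore
$$-1<\operatorname{val}(Y)\le0\quad\text{whenever $Y$ is induced by a tight assignment.}\tag{2}$$
In particular, this applies when $x$ is the indicator vector of a union of blocks of one partition and $u$, $v$ and $z$ are zero.

Let $\alpha_i$ be the sum of the parts of $x_i$. Let $L$ be the mass of the list of all parts of $x_1,\dots,x_n$. Clearly $L\le N$.

### 4.2 Counting the Nodes with a Given Selector

**Example 9.** *For illustration, take three blocks of size three, with coefficients $(3,5,-8)$, $(7,3,-10)$ and $(1,1,-2)$. Split each coefficient into powers of two that carry its sign. Once the parts $\pm1$ have been read, each block has partial sum 2. Unions of blocks then have partial sums $0,2,4,6$. All these unions are tight, so the diagram must keep the four partial sums apart.*

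In general some care is needed, because a reduced diagram may skip a copy whose part is very small.

Sort the copies of $x_1,\dots,x_n$ by nondecreasing $|c_j|$. Call such a copy *negligible* if $|c_j|<1$ and the absolute values of the parts before it in the sorted list add up to less than 2. Call the other copies of $x_1,\dots,x_n$ *relevant*. The negligible copies form an initial segment of the sorted list, and the absolute values of their parts add up to less than 3.

**Definition 10.** *The* prefix vector *$p^j\in\mathbb R^n$ has as its $i$-th coordinate the sum of the parts of the relevant copies of $x_i$ among $y_1,\dots,y_{j-1}$. The* spread *of $p\in\mathbb R^n$ is*
$$W(p)=\max_{\mathcal P}\ \operatorname{sums}\big(((Hp)_B)_{B\in\mathcal P}\big),$$
*where $\mathcal P$ ranges over the 16 partitions.*

We have $p^1=0$ and $W(p^1)=1$. We also have $\|p^{N+1}-\alpha\|_1<3$, so $W(p^{N+1})\le7$ by (2).

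In the next two lemmas, $y_j$ is a relevant copy, and the *prefix sum* of an assignment is $c_1y_1+\cdots+c_{j-1}y_{j-1}$.

**Lemma 11.** *Let $Y$ be induced by a tight assignment, and let $Y^+$ be $Y$ with the copies of $z$ set to 1. There is an assignment $Y'$ such that:*

1. *flipping $y_j$ in $Y'$ changes the truth value of $\tilde C$;*
2. *$|\operatorname{val}(Y')|\le1$;*
3. *the prefix sum of $Y'$ is within 2 of that of $Y$ or of that of $Y^+$.*

*Proof.* It suffices to find a solution $Y_0$ and a non-solution $Y_1$ that agree on $y_j$, both have property 3, and satisfy
$$\operatorname{val}(Y_1)-\operatorname{val}(Y_0)\le\min(|c_j|,1).$$
Indeed, both then have property 2. Flipping $y_j$ either raises both values by $|c_j|$, which falsifies $Y_0$, or lowers both by $|c_j|$, which makes $Y_1$ a solution.

If $|c_j|\ge1$, take $Y_0=Y$ and $Y_1=Y^+$.

Otherwise, consider the copies before $y_j$ in the sorted list. Their parts have absolute value at most $|c_j|<1$, and these absolute values add up to at least 2. Moreover, $Y$ and $Y^+$ agree on these copies. So either the flips among them that raise the value, or those that lower it, have a total effect of at least 1.

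In the first case, start from $Y$ and perform the raising flips one at a time until the value is positive. In the second case, start from $Y^+$ and perform the lowering flips until the value is nonpositive. By (2), the process stops, and the flips performed have a total effect below 2. The last two assignments are the required pair. □

**Lemma 12.** *At least $W(p^j)/44$ nodes have selector $y_j$.*

*Proof.* There are $W(p^j)$ unions of blocks of one partition whose indicator vectors $x$ have separated values $p^j\cdot x$. Keep every eleventh one in increasing order, starting with the first, so that the values differ by more than 11.

Apply Lemma 11 to the corresponding tight assignments. Let $\zeta$ be the sum of the parts of $z$ before $y_j$. Allowing for the negligible copies, each resulting assignment has a prefix sum within 5 of $p^j\cdot x$ or within 5 of $p^j\cdot x+\zeta$. The same alternative holds for at least half of them. We obtain at least $W(p^j)/22$ assignments $Y'_1,Y'_2,\dots$ whose prefix sums are increasing and separated.

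By property 1, the prefix of each $Y'_r$ defines a node with selector $y_j$. Let $r'\ge r+2$, and give $y_j,\dots,y_N$ their values in $Y'_{r+1}$. By property 2, this completes the prefix of $Y'_r$ to a solution and the prefix of $Y'_{r'}$ to a non-solution. Hence the assignments with odd index define different nodes. □

### 4.3 Numbers with Few Subset Sums

A small spread restricts the block sums in two ways. A *signed sum* of some numbers is a linear combination of them with coefficients in $\{-1,0,1\}$.

**Lemma 13.** *Let $g$ be a finite family of reals with $\operatorname{sums}(g)\le W$.*

1. *$\mu(g)\le2W$.*
2. *Let $E>0$ and $h=5+\lceil2\log(1+W/E)\rceil$. There are $h$ reals, called* generators, *such that all but at most $E$ members of $g$ are within 1 of a signed sum of the generators.*

*Proof.*

1. Changing the sign of a member only translates the set of subset sums, so assume that all members are nonnegative. Cut $g$ into consecutive groups, closing a group as soon as its mass exceeds 1. A closed group has sum greater than 1 and mass at most 2. If $r$ groups are closed, there are $r+1$ separated partial sums. Hence $\mu(g)\le2r+1\le2W$.

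2. Call a subfamily *dissociated* if the sums of its distinct subsets are separated. Remove disjoint dissociated subfamilies of size $h$ for as long as possible, say $r$ times.

   If $\xi_1<\dots<\xi_a$ and $\eta_1<\dots<\eta_b$ are two separated lists, then so is
   $$\xi_1+\eta_1,\ \dots,\ \xi_a+\eta_1,\ \xi_a+\eta_2,\ \dots,\ \xi_a+\eta_b.$$
   Consequently $W\ge r(2^h-1)$. Since $h\ge5$, the number of removed members is at most $Wh/(2^h-1)\le W2^{-h/2}\le E$.

   Take a maximal dissociated subfamily $G$ of the remaining members. It has fewer than $h$ elements. For any other remaining member $\xi$, two distinct subsets of $G\cup\{\xi\}$ have sums within 1 of each other. Exactly one of them contains $\xi$, because $G$ is dissociated. So $\xi$ is within 1 of a signed sum of $G$. The generators are the members of $G$, padded with zeros. □

### 4.4 Checkpoints

Put $q=\lfloor\varepsilon n/8\rfloor$. As $n$ is large, $q\ge\varepsilon n/16$. Also put
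$$\sigma=1+s/n^2.$$

**Lemma 14.** *There are prefix vectors $P^0=0,P^1,\dots,P^T=p^{N+1}$, called* checkpoints, *such that:*

1. *$P^{t-1}$ and $P^t$ differ by more than 1 in at most $4q$ coordinates;*
2. *$\sum_tW(P^t)=O(\sigma n)$;*
3. *$T=O(\sigma)$ and $T=O(1+L/n)$.*

*Proof.* Take the relevant copies in the order of the diagram and cut them into $J$ consecutive groups of $q$, with fewer than $q$ left over. In group $r$, choose a copy $y_j$ that is the selector of the fewest nodes, and put $f^r=p^j$. Put $f^0=0$ and $f^{J+1}=p^{N+1}$. By Lemma 12,
$$\sum_{r=0}^{J+1}W(f^r)\le44s/q+8.\tag{3}$$

Each difference $d^r=f^r-f^{r-1}$ involves at most $2q$ copies. Thus $\mu(d^r)\le2q$, and Lemma 7 applies to $d^r$. Using also Lemma 13.1 for each partition, we get
$$12\,\mu(d^r)\le\mu(Hf^r)+\mu(Hf^{r-1})\le32\big(W(f^r)+W(f^{r-1})\big).$$
By (3), $\sum_r\mu(d^r)=O(\sigma n)$. By subadditivity of mass, we also have $\sum_r\mu(d^r)\le L$.

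Now cut $d^1,\dots,d^{J+1}$ into consecutive runs, closing a run as soon as the sum of its masses reaches $2q$. In every run this sum is at most $4q$, and the number of runs is $T\le1+\sum_r\mu(d^r)/(2q)$. Let $P^t$ be the vector $f^r$ at the end of run $t$. Then $\mu(P^t-P^{t-1})\le4q$, which gives 1. Statement 2 follows from (3), and statement 3 from the two bounds on $\sum_r\mu(d^r)$. □

### 4.5 Describing the Coefficients

Define
$$h_t=5+\big\lceil2\log\big(1+W(P^t)/(2q)\big)\big\rceil,\qquad h=h_1+\cdots+h_T.$$
We will show that $a$ has a short description when $h$ is small.

Apply Lemma 13.2 with $E=2q$ to the block sums of $P^t$ in each partition. This gives $h_t$ generators per partition, and at most $32q$ *exceptional* blocks at step $t$. Let $g\in\mathbb R^{16h}$ list the generators of all steps.

Their numerical values will not be part of the description. We record only a *transcript*, which consists of $h_1,\dots,h_T$ and, for each step $t$:

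- for each block $B$, a vector in $\{-1,0,1\}^{h_t}$, which specifies a signed sum $\beta^t_B$ of the generators of its partition;
- for each $i\in[n]$, either the instruction "keep" or one of the 16 blocks that contain $i$.

A transcript defines linear forms $\ell^t_i$ in $g$. We put $\ell^0_i=0$ and
$$\ell^t_i=\begin{cases}\ell^{t-1}_i&\text{if the instruction for $i$ is "keep",}\\[2pt] \beta^t_B-\sum_{i'\in B\setminus\{i\}}\ell^{t-1}_{i'}&\text{if it is the block $B$.}\end{cases}$$

These forms are meant to approximate the checkpoints. Some coordinates will be wrong at each step, but expansion keeps their number from growing.

**Lemma 15.** *There is a transcript such that, for every $t$, we have $|\ell^t_i(g)-P^t_i|\le128^t$ for all but at most $4q$ indices $i$.*

*Proof.* The case $t=0$ is trivial. For $t\ge1$, choose $\beta^t_B$ within 1 of $(HP^t)_B$ for every non-exceptional block.

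Let $S$ consist of the indices for which the bound failed at step $t-1$, and those with $|P^t_i-P^{t-1}_i|>1$. Then $|S|\le8q\le\varepsilon n$. For $i\notin S$ we have
$$|\ell^{t-1}_i(g)-P^t_i|\le128^{t-1}+1,$$
and we choose "keep".

Suppose that $i\in S$ lies in a non-exceptional block that contains no other element of $S$. We choose that block. The error is then at most $1+63(128^{t-1}+1)\le128^t$.

It remains to count the other elements of $S$. The set $S$ has $16|S|$ incidences with blocks and meets at least $14|S|$ blocks. So at least $12|S|$ blocks contain exactly one element of $S$. At most $32q$ of these are exceptional, and each element lies in 16 blocks. Hence the number of elements of $S$ without a suitable block is at most
$$|S|-\frac{12|S|-32q}{16}=\frac{|S|}4+2q\le4q.\qquad\square$$

Call $a\in\mathcal A$ *hard* if $h>m/200$ for every decomposition of $C_a$ and every choice of checkpoints as in Lemma 14.

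**Lemma 16.** *All but a fraction at most $M^{-n/8}$ of the vectors in $\mathcal A$ are hard.*

*Proof.* Put $h_0=\lfloor m/200\rfloor$, and suppose that $C_a$ has a decomposition and checkpoints with $h\le h_0$. Note that $T\le h$.

The transcript approximates $\alpha$, which may differ from $a$. The variables $u$ and $v$ let us pass from one to the other. For an integer $w\in[-M,M]$, let $\lambda(w)$ be the contribution of the copies of $u$ when $\rho(u)=w$. This is a fixed linear form in $m+2$ real numbers, namely the sums of the parts of $u_0,\dots,u_{m+1}$. It has two properties.

(i) *$|\alpha_i+\lambda(-a_i)|<1$.* Set $x_i=1$, choose $u$ with $\rho(u)=-a_i$, and set all other variables to 0. This assignment is tight, so the claim follows from (2) and $0\le\tilde K<1$.

(ii) *If $w\ge w'+2$, then $\lambda(w)>\lambda(w')+1$.* Set $x=0$ and choose $v$ with $\rho(v)=1-w$. Then $C_a$ is false when $\rho(u)=w$ and $z=0$, and true when $\rho(u)=w'$ and $z=1$. Comparing the two induced values gives the claim.

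Put $G=128^{h_0}+4$. By Lemma 15, by $\|P^T-\alpha\|_1<3$ and by (i), all indices $i$ outside a set $I$ of size at most $4q\le n/8$ satisfy
$$|\ell^T_i(g)+\lambda(-a_i)|<G.$$
For such $i$, repeated use of (ii) shows that $\ell^T_i(g)+\lambda(w)$ is positive when $w\ge-a_i+2G$ and negative when $w\le-a_i-2G$. Consequently, if we know which of the numbers
$$\ell^T_i(g)+\lambda(w),\qquad i\in[n],\ -M\le w\le M,\tag{4}$$
are positive, then at most $4G$ candidates remain for each $a_i$ with $i\notin I$.

We now count the possibilities.

- There are at most $2^{h_0}\,3^{h_0n/4}\,17^{h_0n}\le2^{6h_0n}$ transcripts with $h\le h_0$.
- For a fixed transcript, (4) is a list of $n(2M+1)$ fixed linear forms in at most $16h_0+m+2\le n/8$ real variables. The sets of forms that are positive at some point, and only there among the list, form a set system of VC-dimension at most $n/8$. By the lemma of Sauer (1972), there are at most $(8e(2M+1))^{n/8}\le(64M)^{n/8}$ such sign patterns.
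- There are at most $2^n$ sets $I$, and at most $(4M)^{n/8}$ choices for the coordinates of $a$ in $I$.
- There are at most $(4G)^n\le2^{(7h_0+5)n}$ choices for the other coordinates.

The product is $M^{n/4}2^{(13h_0+7)n}$. For large $m$ we have $13h_0+7\le m/8$, so at most $M^{3n/8}$ vectors are not hard. The lemma follows from (1). □

### 4.6 The Size of a Decomposition

**Theorem 17.** *There is a constant $\gamma_1>0$ with the following property. If $a$ is hard, then every decomposition of $C_a$ has size $\Omega(n^2m)$. If moreover $L\le kn$ with $1\le k\le m$, its size is $\Omega(n^2k\,2^{\gamma_1m/k})$.*

*Proof.* Put $w_t=W(P^t)/n$. By Lemma 14 there is a constant $A$ such that
$$T\le A\sigma,\qquad T\le A(1+L/n),\qquad\sum_{t=1}^Tw_t\le A\sigma.$$
Since $h_t=O(\log(2+w_t))$ and $a$ is hard, there is a constant $\gamma_1>0$ such that
$$\sum_{t=1}^T\log(2+w_t)\ge2A\gamma_1m.\tag{5}$$

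As $\log(2+w)\le1+w$, the left-hand side is at most $2A\sigma$. Thus $\sigma\ge\gamma_1m$. For large $m$ this gives $\sigma\ge2$, and so $s\ge\sigma n^2/2=\Omega(n^2m)$.

Now assume $L\le kn$, so that $T\le2Ak$. By concavity, the left-hand side of (5) is at most $T\log(2+A\sigma/T)$. This expression increases with $T$. Therefore
$$\gamma_1m\le k\log\Big(2+\frac{\sigma}{2k}\Big).$$
If $\gamma_1m/k\ge2$, it follows that $\sigma\ge k\,2^{\gamma_1m/k}$. Otherwise $k\,2^{\gamma_1m/k}\le4m$, and the first bound applies. □

*Proof of Theorem 4.* The upper bounds are Proposition 3. For the lower bounds, let $m_0\le m\le n$ with $m_0$ large. Let $n'$ be the largest multiple of 64 not exceeding $n/2$, and let $m'=\lfloor m/64\rfloor$. Then $n'\ge n/4$ and $m_1\le m'\le n'/16$.

By Lemma 16 there is a hard vector $a$ for the parameters $n'$ and $m'$. The constraint $C_a$ has $n'+2m'+5\le n$ variables and $m$-bit coefficients. By Theorem 17, all its decompositions have size $\Omega(n^2m)$.

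A decomposition with at most $kn$ parts has $L\le4kn'$. If $4k\le m'$, the second part of Theorem 17 gives size $\Omega(n^2k\,2^{\gamma m/k})$ with $\gamma=\gamma_1/512$. If $4k>m'$, then $k=\Theta(m)$ and the bound $\Omega(n^2m)$ is already enough. □

After the copies are replaced by their variables, one may delete the nodes that no assignment reaches. This does not help when the coefficients of $C_a$ themselves are split into nonzero integers. In that case Lemma 11 always returns $Y$ or $Y^+$, so every node we counted is reached by an induced assignment.

## 5. Consequences for Generalized Arc-Consistency

A decomposition $\tilde C$ is turned into an encoding of $C$ by taking an encoding $F$ of $\tilde C$ and adding, for each copy, two binary clauses that make it equal to its variable. We say that the result is *obtained from* $\tilde C$. For the two-clause translation of Abío et al. (2012), substituting the variables for their copies gives the same propagation, since each clause contains at most one copy.

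Abío et al. observe that the encoding obtained from the binary decomposition need not be GAC. We show that, for hard vectors, this defect is shared by all small decompositions with positive parts, whichever $F$ is used.

**Theorem 18.** *Let $n$ and $m$ be as in Section 4, let $a$ be hard, and let $C$ be the positive form of $C_a$. Let $\tilde C$ be a decomposition of $C$ with positive parts. If some encoding obtained from $\tilde C$ is GAC, then $\tilde C$ has size $\Omega(n^22^{\gamma_1m/2})$. For $m=n/16$ this is $2^{\Omega(n)}$.*

*Proof.* Scale $\tilde C$ as in Subsection 4.1. Fix $i$ with $a_i\ne0$, and let $\ell$ be the literal $x_i$ or $\bar x_i$ that serves as a variable of $C$.

Some tight assignment makes $\ell$ true. If $\ell=x_i$, use a block containing $i$, and otherwise use the all-zero assignment. Setting $z=1$ in it gives a non-solution $X$ whose induced value is at most 1.

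Let $A$ be $X$ with $\ell$ unassigned. Since $|a_i|\ge1$, the assignment $A\cup\{\bar\ell\}$ is a solution. By GAC, unit propagation derives $\bar\ell$ from $A$. Every propagated literal is true in any model of the encoding that extends $A\cup\{\bar\ell\}$.

Consider the first propagated literal that concerns $\ell$ or one of its copies. It cannot come from an equality clause. So it is $\bar y_j$ for some copy $y_j$ of $\ell$, and it is a consequence of $F$ and the values that $A$ induces on the copies of the other variables.

Hence, with those values, setting $y_j$ to 1 and the other copies of $\ell$ to 0 falsifies $\tilde C$. This assignment has positive value, while the one induced by $X$ has value at most 1. So the parts of $\ell$ other than $c_j$ add up to less than 1. As they are positive, the parts of $\ell$ have mass less than 2.

It follows that $L\le2n$, and Theorem 17 applies with $k=2$. □

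To recover GAC, Abío et al. build a separate decomposed ROBDD for each variable, representing the constraint with that variable set to true. This takes $O(n^3m)$ nodes. Other decompositions cannot improve this bound either.

**Corollary 19.** *Let $n$ and $m$ be as in Section 4. There is a constraint $C$ with $O(n)$ variables and positive $(m+2)$-bit coefficients that has the following property. For each variable, choose any decomposition of $C$ with that variable set to true. Then the sizes of these decompositions add up to $\Omega(n^3m)$.*

*Proof.* Take a hard vector $a$. Add $n$ new variables with coefficient 1 to $C_a$, change the right-hand side to 1, and let $C$ be the positive form of the result. Consider a decomposition of $C$ with one new variable set to true. Fixing the copies of the other new variables to 0 gives a decomposition of the positive form of $C_a$, and does not increase the size. By Theorem 17, each of these $n$ decompositions has size $\Omega(n^2m)$. □

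The corollary counts the diagrams separately. It makes no claim about sharing nodes between them.

## 6. Smaller Diagrams without Linearity

Definition 2 requires the function on the copies to be a linear inequality. Without this requirement, we get ordinary decision diagrams in which a variable may be tested many times, and these can be smaller by almost a factor $n$. The construction extends to weighted constraints the Chinese remainder technique that Sinha and Thathachar (1997) use for cardinality constraints.

**Proposition 20.** *Every PB constraint with $n\ge2$ variables and $m$-bit coefficients is computed by a decision diagram, with repeated tests allowed, of size $O(n(m+\log n)\log^3n)$.*

*Proof.* We may assume $|K|\le n2^m$, since otherwise the constraint is constant. Put $V=\sum_ia_ix_i-K-1/2$. We have to find the sign of $V$, where $1/2\le|V|\le2^{t_0}$ and $t_0=m+\lceil\log n\rceil+2$.

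Let $\pi_1,\dots,\pi_r$ be the shortest initial list of primes whose product $\Pi$ is at least $100(n+1)$. Both $r$ and $\pi_r$ are $O(\log n)$. Choose integers $b_l$ with $1/\Pi=\sum_lb_l/\pi_l$.

The diagram has stages $t=t_0,t_0-1,\dots,0$, and stage $t$ is entered only when $|V|\le2^t$. In that stage, put $\theta=V/2^{t+2}\in[-1/4,1/4]$. Round the coefficients and the constant term of $\Pi\theta$ to the nearest integers. This gives an integer affine form $U$ with $|U/\Pi-\theta|\le1/200$. Moreover,
$$\frac U\Pi\equiv\sum_{l=1}^r\frac{b_lU\bmod\pi_l}{\pi_l}\pmod1.$$

The stage makes $r$ passes over the variables. Pass $l$ computes $b_lU\bmod\pi_l$. It then adds the $l$-th fraction, rounded to the nearest multiple of $1/(100r)$, to an accumulator kept modulo 1. A pass needs at most $100r\pi_ln$ nodes.

Let $\theta'\in[-1/2,1/2)$ represent the final accumulator. Then $|\theta'-\theta|\le1/100$. If $|\theta'|\ge1/10$, the sign of $\theta'$ is that of $V$, and we stop. Otherwise $|\theta|<1/8$, so $|V|<2^{t-1}$, and we enter the next stage. This second case cannot occur for $t=0$.

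There are $O(m+\log n)$ stages, each with $O(n\log^3n)$ nodes. □

These diagrams need not be monotonic as functions of their individual tests, which the two-clause translation requires. We claim no propagation properties for them.

## 7. Related Work

**Constraints without splitting.** Hosaka et al. (1994) proved an upper bound of $O(2^{n/2})$ on the ROBDD size of PB constraints, and a lower bound of $2^{\Omega(\sqrt n)}$ that holds under every ordering. Abío et al. (2012) gave another proof of the lower bound, and de Colnet (2020) extended it to DNNFs. Their constraints are explicit and are built on the rows and columns of a square. The partitions of Lemma 6 play a similar role, and Lemma 12 is a descendant of their fooling-set argument. Bollig (2009) gave exponential lower bounds for a threshold function in a generalized OBDD model.

**Decompositions.** The binary decomposition of coefficients for ROBDDs is due to Abío et al. (2012), who point to a related construction of Bartzis and Bultan (2003). Their use of one encoding per variable to obtain GAC follows Bailleux, Boufkhad, and Roussel (2009) and Bessiere, Katsirelos, Narodytska, and Walsh (2009). Eén and Sörensson (2006) and Codish et al. (2011) look for the best mixed radix base for a given constraint, with costs that reflect the size of sorting networks. All these bases are covered by Definition 2.

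Our lower bounds concern ROBDD size, and they are not lower bounds for arbitrary CNF encodings. For example, Manthey, Philipp, and Steinke (2014) obtain GAC with $O(n^2m\log^2n)$ clauses by using sorting and merging networks.

**Lower bounds with repeated tests.** Markov (1962) proved that a monotone switching-and-rectifier network for "at least $t$ out of $n$" needs $t(n-t+1)$ contacts. A decomposition with positive parts gives such a network for the negated constraint, with one contact per internal node. This yields the bound $\Omega(n^2)$ mentioned in the introduction. General methods for oblivious diagrams, such as that of Alon and Maass (1988), allow only few tests per variable. Here the number of tests is unlimited, and Proposition 20 shows that no method valid for all decision diagrams could prove Theorem 4.

**Tools.** Inequality (1) is the pigeonhole argument behind Siegel's lemma. Spanning a set by a maximal dissociated subset is standard in additive combinatorics (Tao & Vu, 2006). Lemma 15 uses the unique-neighbor property of expander codes (Sipser & Spielman, 1996). The idea of keeping the number of errors bounded by correcting at every step comes from work on unreliable memories (Taylor, 1968).

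Table 1 collects the bounds.

| Diagrams allowed | Earlier bounds | This paper |
|---|---|---|
| No splitting, best ordering, any coefficients | $2^{\Omega(\sqrt n)}$ and $O(2^{n/2})$ | $2^{\Omega(n)}$ |
| Decompositions with at most $kn$ parts | $O(n^2m)$ for $k=m$ | $\Omega(n^2k2^{\gamma m/k})$ and $O(n^2k2^{m/k})$ |
| All decompositions | $O(n^2m)$; $\Omega(n^2)$ for positive parts | $\Omega(n^2m)$ |
| Unrestricted decision diagrams | $O(n^2m)$ | $O(n(m+\log n)\log^3n)$ |

Table 1: Worst-case sizes. The second and third rows assume $m_0\le m\le n$ and $1\le k\le m$.

## 8. Conclusions and Future Work

For coefficients whose bit length lies between a constant and $n$, splitting into powers of two is optimal in the worst case, up to a constant factor, among all coefficient decompositions. Other bases, negative or fractional parts, equivalent constraints and other orderings can help on particular inputs, but they do not change the order $n^2m$. With only $k\le m$ parts per variable, the worst-case size grows exponentially in $m/k$.

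Our hard constraints are not explicit, and the constants in the proof are far too large to say anything about instances of practical size. It would be useful to have an explicit family, and to know whether uniformly random coefficients are equally hard. For unrestricted coefficients, a factor $\log n$ remains between the two bounds of Corollary 5.1. Finally, we do not know whether diagrams that are monotonic in the copies, but not linear, can always have size $o(n^2m)$ for large $m$. The two-clause translation would still apply to them.
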